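# Equivalent kernels, power laws and rectifiable networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Large sample theory for kriging replaces the weight function by a kernel of fixed shape whose bandwidth is a power of the sample size. We ask which compactly supported distributions of observation sites allow this, assuming a positive nugget and a Matérn-type covariance of smoothness $0<\nu<1$. In every dimension, a nonatomic network has such a kernel at almost every site if and only if it is rectifiable, that is, made of curves, surfaces and regions carrying densities. Our main results use only the kriging variance and assume $1/2\le\nu<1$, a range that includes the exponential covariance. At almost every site of $\mathbb R^d$ where the variance is asymptotic to $c\,n^{-\beta}$, the exponent must be $2\nu/(2\nu+q)$ for an integer $0\le q\le d$. For nonatomic networks in the plane, such a power law already forces rectifiability, and hence the existence of the whole limiting kernel. These are nonlinear analogues of the density theorems of Marstrand and Besicovitch. No self-similarity or other regularity of the network is assumed.

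*Keywords:* Equivalent kernel; Kriging variance; Fractal network; Rectifiability

## 1. Introduction

Kriging is defined by a large linear system, but it is usually understood as a local average. Silverman (1984) made this precise for smoothing splines: the weights approach a fixed kernel, with a bandwidth set by the smoothing parameter and the local density of sites. Related approximations were obtained by Stein (1991) and Zhang and Stein (1993) for kriging, and by Nychka (1995) and Schwarz and Krivobokova (2016) for splines. Furrer and Nychka (2007) proposed this as the route to pointwise asymptotics for kriging, comparable to those available for kernel estimators.

The equivalent kriging of Kleiber and Nychka (2015) separates the approximation into two steps. The first replaces the empirical distribution of the sites by its limit $F$, which gives an equivalent kernel $G_\lambda$. The second, for stationary covariances, treats $G_\lambda$ as a convolution kernel with an explicit Fourier transform. They assume that $F$ has a bounded density, but their definition of $G_\lambda$ makes sense for any $F$. This matters because observations follow roads, rivers and ship tracks, and they cluster at many scales. Lovejoy et al. (1986) estimated the dimension of the world meteorological network to be about 1.75.

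We ask for which networks this asymptotic program can succeed. For independently sampled sites, the first step turns out to be always valid. For rough fields we show that the second, with a power law bandwidth, is valid exactly on rectifiable networks. The main results go further. One might give up the kernel and ask only for a formula $c(x)n^{-\beta(x)}$ for the kriging variance. For smoothness $1/2\le\nu<1$ we prove that, outside a null set, only $d+1$ exponents are possible. In the plane we prove that, apart from atoms, such a formula exists only where the limiting kernel does.

The closest earlier results lie outside statistics. If $r^{-s}F(B(x,r))$ has a positive finite limit almost everywhere, then $s$ is an integer (Marstrand, 1964) and $F$ is rectifiable (Besicovitch, 1938, for planar sets of finite length; Preiss, 1987, in general). The mass of a ball is linear in $F$, and the moment arguments for these theorems depend on that. The kriging variance is a nonlinear and nonlocal function of $F$, and direct comparison determines the masses of balls only up to constant factors. Oscillation of diagonal heat kernels is known on classes of self-similar fractals (Kajino, 2013). We know of no earlier result that derives integer dimension or rectifiability of an arbitrary measure from the asymptotics of a kriging variance.

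### 1.1. Kriging

We observe $Y_i=Z(x_i)+\varepsilon_i$ for $i=1,\dots,n$. The errors are uncorrelated with each other and with $Z$, and have variance $\tau^2>0$. The field $Z$ on $\mathbb R^d$ has mean zero and covariance $k(x-y)=\int e^{i\omega\cdot(x-y)}f(\omega)\,d\omega$. The following holds throughout.

**Assumption.** $F$ is a compactly supported probability measure. For some $0<\nu<1$, the function $(1+|\omega|)^{2\nu+d}f(\omega)$ is bounded above and below by positive constants and converges as $|\omega|\to\infty$.

This covers the Matérn class with $\nu<1$. Define $c_{\nu,d}$ by
$$|x|^{2\nu}=c_{\nu,d}\int(1-\cos\omega\cdot x)|\omega|^{-2\nu-d}\,d\omega .$$
We choose the units of $Y$ so that the limit in the assumption is $c_{\nu,d}$.

Let $\|\cdot\|_k$ be the reproducing kernel Hilbert space norm of $k$, let $F_n$ be the empirical distribution of the sites, and put $\lambda=\tau^2/n$. The kriging predictor is $n^{-1}\sum_i w_n(x,x_i)Y_i$, where $w_n$ is the reproducing kernel for $\int g^2dF_n+\lambda\|g\|_k^2$. Its mean squared error is $\sigma_n^2(x)=\lambda w_n(x,x)$. Following Kleiber and Nychka (2015), the equivalent kernel $G_\lambda$ is the reproducing kernel for $\int g^2dF+\lambda\|g\|_k^2$. Set
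$$v_\lambda(x)=\lambda G_\lambda(x,x).$$

**Proposition 1.** *Let the sites be independent draws from $F$, and let $\lambda=\tau^2/n$. For every $x$, $\sigma_n(x)/v_\lambda(x)^{1/2}\to1$ in mean square. Moreover, for every $R$,*
$$\sup_{|y-x|\le R\,v_\lambda(x)^{1/(2\nu)}}\frac{|w_n(x,y)-G_\lambda(x,y)|}{G_\lambda(x,x)}\to0\quad\text{in probability.}$$

Le Gratiet and Garnier (2012) prove a related limit with $\lambda$ held fixed. By Proposition 1, our results on $v_\lambda$ and $G_\lambda$ apply to kriging itself. All proofs are in the Appendix.

## 2. Characterizing networks with a limiting kernel

We say that $F$ has a *Silverman kernel* at $x$ if there are $\alpha\in\mathbb R$, $\gamma>0$ and a nonconstant function $K$ with $K(0)>0$ such that
$$\lambda^{\alpha}G_\lambda(x,x+\lambda^\gamma y)\to K(y)\qquad(\lambda\to0)$$
locally uniformly in $y$. All of $\alpha$, $\gamma$ and $K$ may depend on $x$.

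Write $\mathcal H^q$ for $q$-dimensional Hausdorff measure. A measure is *$q$-rectifiable* if it is absolutely continuous with respect to $\mathcal H^q$ and is carried by countably many $q$-dimensional $C^1$ submanifolds. For $q=d$ this just means that it has a density. We call a measure *rectifiable* if it is a sum of $q$-rectifiable measures with $1\le q\le d$. At almost every point of the $q$-dimensional part there are a number $\rho(x)>0$ and a $q$-dimensional subspace $\Pi_x$ such that
$$r^{-q}F(x+r\,\cdot)\to\rho(x)\,\mathcal H^q|_{\Pi_x}\qquad(r\to0).\tag{1}$$
Convergence of measures is always vague convergence.

**Theorem 2.** *Let $d\ge1$ and $0<\nu<1$, and let $E$ be a Borel set containing no atoms of $F$. Then $F$ has a Silverman kernel at $F$-almost every point of $E$ if and only if $F|_E$ is rectifiable. Wherever (1) holds, with $h=(\lambda/\rho(x))^{1/(2\nu+q)}$,*
$$\rho(x)h^q\,G_\lambda(x,x+hy)\to K_{\Pi_x}(y)$$
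*locally uniformly. The limit depends only on $\nu$ and the subspace, and for $y\in\Pi$ it is*
$$K_\Pi(y)=\frac1{(2\pi)^q}\int_\Pi\frac{e^{i\omega\cdot y}}{1+a_q|\omega|^{2\nu+q}}\,d\omega,\qquad a_q=\frac{1}{(2\pi)^qc_{\nu,q}}.\tag{2}$$

Sufficiency is Silverman's formula for a general network. Necessity is comparatively direct, because the function $K$ determines the rescaled network near $x$, so that Preiss's theorem applies. That argument is unavailable when only the diagonal value $G_\lambda(x,x)$ is known.

## 3. Power laws for the kriging variance

We say that the variance *obeys a power law* at $x$ if
$$v_\lambda(x)\sim c(x)\lambda^{\beta(x)}\qquad(\lambda\to0)\tag{3}$$
for some $c(x)>0$ and some real $\beta(x)$. Since $v_\lambda$ is monotone in $\lambda$, Proposition 1 shows that this is the same as $\mathrm E\,\sigma_n^2(x)\sim c(x)(\tau^2/n)^{\beta(x)}$.

On the support of $F$ one has $0<\beta\le1$, and we always relate $\beta$ to a number $s\ge0$ by
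$$\beta=\frac{2\nu}{2\nu+s}.$$
Lemma 8 shows that $v_\lambda(x)\asymp\lambda^\beta$ if and only if $F(B(x,r))\asymp r^s$. Here $\asymp$ means that the ratio stays between positive constants. Thus every real $s\in[0,d]$ occurs if only orders of magnitude are required. Asymptotic equality is far more restrictive.

### 3.1. Admissible exponents

**Theorem 3.** *Let $d\ge1$ and $1/2\le\nu<1$. At $F$-almost every point where the variance obeys a power law,*
$$\beta(x)\in\Big\{\frac{2\nu}{2\nu+q}:\ q=0,1,\dots,d\Big\}.$$
*For $0<\nu<1/2$ the same holds at almost every such point with $s(x)>1-2\nu$.*

For other exponents, the size of the oscillation has a lower bound that does not depend on the network.

**Corollary 4.** *Let $s>\max(0,1-2\nu)$ be a noninteger. There is $\delta=\delta(s,\nu,d)>0$ such that, for every $F$,*
$$\limsup_{\lambda\to0}\lambda^{-\beta}v_\lambda(x)\ge(1+\delta)\liminf_{\lambda\to0}\lambda^{-\beta}v_\lambda(x)\quad\text{for $F$-almost every }x.$$

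### 3.2. Networks in the plane

A network of integer dimension need not resemble a curve. In the plane, the variance detects the difference.

**Theorem 5.** *Let $d\le2$ and $1/2\le\nu<1$, and let $E$ be a Borel set containing no atoms of $F$. The following are equivalent.*

*(a) The variance obeys a power law at $F$-almost every point of $E$.*

*(b) $F$ has a Silverman kernel at $F$-almost every point of $E$.*

*(c) $F|_E$ is rectifiable.*

### 3.3. Networks of constant variance

Both theorems are proved by magnifying the network. Put $f_h(\omega)=h^{-2\nu-d}f(\omega/h)$ for $h>0$, and $f_0(\omega)=c_{\nu,d}|\omega|^{-2\nu-d}$. Then $f_h\to f_0$ pointwise, and $f_h\asymp(h+|\omega|)^{-2\nu-d}$ uniformly in $h$. With $\hat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx$, define
$$[g]_h^2=(2\pi)^{-2d}\int|\hat g|^2/f_h .$$
For $h=0$ we omit the subscript. The domain of $[\cdot]$ is the space $\dot H$ of functions $g(x)=g(0)+(2\pi)^{-d}\int(e^{i\omega\cdot x}-1)\hat g(\omega)\,d\omega$ with $[g]<\infty$.

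For a nonzero Radon measure $\mu$, let $\Gamma_h^\mu$ be the reproducing kernel for $[g]_h^2+\int g^2d\mu$. A change of variables gives
$$\lambda G_\lambda(x+hy,x+hz)=h^{2\nu}\Gamma_h^\mu(y,z),\qquad\mu=h^{2\nu}\lambda^{-1}F(x+h\,\cdot).\tag{4}$$

For $s>0$, let $\mathcal M_s$ be the set of Radon measures $\mu$ with $0\in\operatorname{supp}\mu$ and
$$\Gamma^{t\mu}(x,x)=t^{-\beta}\quad\text{for all }x\in\operatorname{supp}\mu\text{ and }t>0 .$$
By scaling, $\mathcal M_s$ is preserved by the maps
$$\mu\mapsto\mu_{x,r}=r^{-s}\mu(x+r\,\cdot),\qquad x\in\operatorname{supp}\mu,\ r>0.$$
A subset preserved by these maps is called *invariant*. Limits of $\mu_{x,r}$ along sequences $r\to0$ are *blow-ups*, and limits along sequences $r\to\infty$ are *blow-downs*. A member of $\mathcal M_s$ is *flat* if it is a multiple of Lebesgue measure on a subspace. In that case $s$ is the dimension of the subspace, and the multiple is a constant $\theta_s$.

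**Proposition 6.** *If $2\nu+s>1$, every nonempty closed invariant subset of $\mathcal M_s$ contains a flat measure. In particular, $\mathcal M_s$ is then empty unless $s\in\{1,\dots,d\}$.*

The proof has a mechanical interpretation. The gradient of the variance acts as a force on the sites. If the network is nowhere thin, constant variance makes this force vanish, so an associated stress matrix is divergence free. The exact power law shows that the stress has trace $s$, and that it equals one in each direction along which the network is uniform. Any remaining trace produces a new direction of uniformity in a blow-up. Computing a stress by deforming the domain goes back to Pohozaev (1965). The passage from a divergence-free stress to translation invariance is as in Ambrosio and Soner (1997).

Fix a metric for vague convergence, and let $D(\mu)$ be the distance from $\mu$ to the flat members of $\mathcal M_1$.

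**Proposition 7.** *Let $d=2$ and $1/2\le\nu<1$. There is $\epsilon_0>0$ such that every $\mu\in\mathcal M_1$ with $D(\mu_{0,R})\le\epsilon_0$ for all $R\ge1$ is flat.*

The plan of proving rigidity at infinity through a quadratic equation for the support, and then using continuity in the scale, is due to Preiss (1987). Here the quadratic equation comes from the behavior of the kriging variance off the network.

## 4. Illustrations

Take the exponential covariance $k(x)=e^{-|x|}$ in the plane, so that $\nu=1/2$. The admissible rates for the variance are $n^{-1}$, $n^{-1/2}$ and $n^{-1/3}$. They correspond to repeated sites, curves and regions.

### 4.1. Sites along curves

Suppose the sites lie on countably many $C^1$ curves, with density $\rho$ per unit length. The curves may cross, and may be dense in a region. Almost everywhere, the limiting kernel along the tangent is $2^{-1/2}e^{-\sqrt2|y|}$, and
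$$\mathrm E\,\sigma_n^2(x)\sim\frac{\tau}{\sqrt{2n\rho(x)}} .$$

### 4.2. Fractal networks

Suppose $F(B(x,r))\asymp r^{7/4}$ on the support, as an idealization of the network of Lovejoy et al. (1986). The expected variance has order $n^{-4/11}$. By Corollary 4, $n^{4/11}\mathrm E\,\sigma_n^2(x)$ oscillates by at least a fixed factor at almost every site, however the network is constructed.

Next let $F$ be the natural measure on the four-corner Cantor set with ratio $1/4$. This set has dimension one, so the expected variance has order $n^{-1/2}$, as on a curve. However, $F$ gives no mass to any $C^1$ curve. By Theorem 5, $n^{1/2}\mathrm E\,\sigma_n^2(x)$ converges at almost no site.

## 5. Discussion

The two steps of equivalent kriging have different ranges of validity. Replacing $F_n$ by $F$ needs no geometric condition. Replacing $G_\lambda$ by a fixed shape with a power law bandwidth needs rectifiability. For nonatomic planar networks and $1/2\le\nu<1$, even a leading constant for the variance needs it. On other networks, the equivalent kernel has to be computed from $F$ at the scale of interest.

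These conclusions are pointwise. Averaging over sites can remove the oscillation, as it does for the eigenvalues of nonarithmetic self-similar strings (Solomyak and Verbitsky, 1995).

We have not shown that (a) implies (c) in Theorem 5 when $d\ge3$ or $\nu<1/2$. We also make no claim for $\nu\ge1$, where the magnified field acquires unpenalized polynomial terms that a thin network may fail to identify.

## Appendix

We write $m=\nu+d/2$, $H^m$ for the Sobolev space, and $C$ for constants that may change from line to line. Besides the Lebesgue–Besicovitch differentiation theorem, we use two results of Preiss (1987); see also Mattila (1995, Chapters 14 and 17) and De Lellis (2008).

**(P1)** Let $q\ge1$ be an integer. A finite measure $F$ is $q$-rectifiable if and only if $r^{-q}F(B(x,r))$ has a positive finite limit $F$-almost everywhere. In that case (1) holds almost everywhere.

**(P2)** Call a nonzero limit of $c_jF(x+r_j\,\cdot)$, with $c_j>0$ and $r_j\to0$, a tangent measure at $x$. For $F$-almost every $x$, if $\mu$ is a tangent measure at $x$ and $z\in\operatorname{supp}\mu$, then $\mu(z+\cdot)$ is also a tangent measure at $x$.

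### A.1. Basic estimates

Like any reproducing kernel, $\Gamma^\mu_h$ satisfies
$$\Gamma_h^\mu(x,x)=\max_g\Big\{2g(x)-[g]_h^2-\int g^2d\mu\Big\}.\tag{5}$$
The maximizer is $\Gamma_h^\mu(x,\cdot)$, and its squared norm is $\Gamma_h^\mu(x,x)$. Cauchy–Schwarz in frequency gives $|g(x)-g(y)|\le C|x-y|^\nu[g]_h$. Hence
$$|\Gamma_h^\mu(x,x)^{1/2}-\Gamma_h^\mu(y,y)^{1/2}|\le C|x-y|^\nu.\tag{6}$$

We need three facts about $\dot H$.

*Restriction.* The functions in $\dot H$ that vanish at $0$ form the space with reproducing kernel $|x|^{2\nu}+|y|^{2\nu}-|x-y|^{2\nu}$. This kernel does not involve $d$. Thus, if $\mu$ is carried by a subspace $\Pi$, the values of $\Gamma^\mu$ on $\Pi\times\Pi$ may be computed with $\Pi$ as the ambient space.

*Density.* For $\psi\in C_c^\infty$ we have $\|\psi g\|_{H^m}\le C_\psi([g]+|g(0)|)$. Indeed, the part of $g$ with frequencies above one lies in $H^m$, and the remaining part has bounded derivatives of every positive order because $\nu<1$. By scaling, $[\psi(\cdot/R)g]$ stays bounded as $R\to\infty$. If $\psi(0)=1$, it follows that $\psi(\cdot/R)g\to g$ weakly in $\dot H\cap L^2(\mu)$. Taking convex combinations and mollifying shows that $C_c^\infty$ is dense in that space.

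*Disjoint supports.* If $g_1$ has compact support disjoint from that of $g_2$, then
$$[g_1,g_2]=c\iint g_1(y)g_2(z)|y-z|^{-2m-d}\,dy\,dz,\tag{7}$$
where the constant $c$ may be zero. This is the off-diagonal kernel of the multiplier $|\omega|^{2m}$.

**Lemma 8.** *If $hr\le1$, then*
$$\Gamma_h^\mu(x,x)\le C\Big(r^{2\nu}+\frac1{\mu(B(x,r))}\Big),\qquad\frac1{\Gamma_h^\mu(x,x)}\le Cr^{-2\nu}+\mu(B(x,r)).$$
*Consequently, $v_\lambda(x)\asymp\lambda^\beta$ as $\lambda\to0$ if and only if $F(B(x,r))\asymp r^s$ as $r\to0$. Also $\mu(B(x,r))\asymp r^s$ uniformly over $\mu\in\mathcal M_s$, $x\in\operatorname{supp}\mu$ and $r>0$.*

**Proof.** For the first inequality, compare $g(x)$ with the $\mu$-average of $g$ over $B(x,r)$. For the second, note that $1/\Gamma_h^\mu(x,x)$ is the least squared norm of a function with $g(x)=1$, and use a bump supported in the ball.

Now take $h=1$, $\mu=F/\lambda$ and $\lambda=Ar^{2\nu+s}$. Suppose $v_\lambda(x)\asymp\lambda^\beta$. For a large constant $A$, the first inequality gives $F(B(x,r))\le Cr^s$. For a small constant $A$, the second gives the matching lower bound. The converse follows by taking $A=1$. The same argument applies to $\mathcal M_s$. □

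The two inequalities also show that $v_\lambda\to0$ on the support of $F$, and that $v_\lambda\ge\lambda/C$ for $\lambda\le1$. Hence $0<\beta\le1$ in (3) at points of the support, and $s=0$ only at atoms.

**Proof of Proposition 1.** Put $\|g\|_n^2=\|g\|_k^2+\tau^{-2}\sum_{i\le n}g(x_i)^2$. Let $u=\lambda G_\lambda(x,\cdot)$, $u_n=\lambda w_n(x,\cdot)$ and $\Delta=\|u_n-u\|_n$. The reproducing properties give
$$\langle u_n-u,g\rangle_n=\tau^{-2}\sum_{i\le n}\xi_i(g),\qquad\xi_i(g)=\int ug\,dF-u(x_i)g(x_i).$$
The functionals $\xi_i$ are independent and centered.

Fix $N\le n$. Bound the sum over $i\le N$ in the norm dual to $\|\cdot\|_k$. Bound the remaining sum in the norm dual to $\|\cdot\|_N$, conditionally on the first $N$ sites. Since $\int u^2dF\le\lambda v_\lambda(x)$, this gives
$$\mathrm E\Delta^2\le2\tau^{-2}v_\lambda(x)\Big\{\frac Nn\,k(0)+\mathrm E\sup_{\operatorname{supp}F}\sigma_N^2\Big\}.$$
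The last supremum is at most $k(0)$. It tends to zero almost surely as $N\to\infty$, by Lemma 8 and compactness of the support. Hence $\mathrm E\Delta^2=o(v_\lambda(x))$.

Finally, $|u_n(y)-u(y)|\le\Delta\,\sigma_n(y)$. At $y=x$ this gives $|\sigma_n(x)-v_\lambda(x)^{1/2}|\le\Delta$, which proves the first claim. Together with (6), it proves the second. □

**Lemma 9.** *Let $h_j\to0$ with $h_j\ge0$, let $\mu_j\to\mu\ne0$, and let $z_j\to z$. Then $u_j=\Gamma_{h_j}^{\mu_j}(z_j,\cdot)$ converges locally uniformly to $u=\Gamma^\mu(z,\cdot)$. If all $h_j=0$, then also $[u_j-u]\to0$.*

**Proof.** By Lemma 8, the quantities $u_j(z_j)=[u_j]_{h_j}^2+\int u_j^2d\mu_j$ are bounded. So the $u_j$ are bounded in $\dot H$ and uniformly Hölder. Any subsequence has a further subsequence that converges locally uniformly to some $\tilde u\in\dot H\cap L^2(\mu)$.

Along it, $\hat u_jf_{h_j}^{-1/2}$ converges weakly in $L^2$ to $\hat{\tilde u}f_0^{-1/2}$. For $\phi\in C_c^\infty$, the functions $\hat\phi f_{h_j}^{-1/2}$ converge strongly, by dominated convergence. We may therefore pass to the limit in
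$$[u_j,\phi]_{h_j}+\int u_j\phi\,d\mu_j=\phi(z_j).$$
By density of $C_c^\infty$, we conclude that $\tilde u=u$.

It follows that $[u_j]_{h_j}^2+\int u_j^2d\mu_j\to[u]^2+\int u^2d\mu$. Each of the two terms is lower semicontinuous, so each converges. This gives the last claim. □

Lemmas 8 and 9 show that $\mathcal M_s$ is compact. They also show that $\{\Gamma^\mu(0,\cdot):\mu\in\mathcal M_s\}$ is compact for the seminorm $[\cdot]$.

### A.2. Magnifying the network

Suppose (3) holds at a point $x$ of the support that is not an atom. Put $a=c(x)^{1/\beta(x)}$ and
$$F_{x,r}=a\,r^{-s(x)}F(x+r\,\cdot).$$
By Lemma 8, this family is precompact as $r\to0$, and its limits contain $0$ in their supports. Let $\mathcal T_x$ be the set of these limits.

**Lemma 10.** *For $F$-almost every such $x$, $\mathcal T_x$ is a nonempty closed invariant subset of $\mathcal M_{s(x)}$.*

**Proof.** By the theorems of Egorov and Lusin, almost every such $x$ is an $F$-density point of a set $E'$ on which (3) holds uniformly and $\beta$ is continuous. Let $F_{x,r_j}\to\mu$, and put $\lambda_j=r_j^{2\nu+s}/a$.

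Since $x$ is a density point, every $z\in\operatorname{supp}\mu$ is a limit of points $z_j$ with $x+r_jz_j\in E'$. By (4) and Lemma 9,
$$r_j^{-2\nu}v_{\lambda_j/t}(x+r_jz_j)\to\Gamma^{t\mu}(z,z).\tag{8}$$
Taking ratios and using the uniformity on $E'$ gives $\Gamma^{t\mu}(z,z)=t^{-\beta(x)}\Gamma^\mu(z,z)$. The choice of $a$ gives $\Gamma^\mu(0,0)=1$. Applying (6) to $t\mu$ and letting $t\to0$ now shows that $\Gamma^\mu(z,z)=1$. Hence $\mu\in\mathcal M_s$.

Clearly $\mathcal T_x$ is closed and is preserved by $\mu\mapsto\mu_{0,r}$. By (P2) and precompactness, $\mu_{z,1}$ is a multiple of a member of $\mathcal T_x$. Proportional members of $\mathcal M_s$ are equal, so $\mu_{z,1}\in\mathcal T_x$. □

**Proof of Theorem 2.** Suppose $F|_E$ is rectifiable. By (P1) and the differentiation theorem, (1) holds almost everywhere on $E$. With the stated $h$, the measure in (4) tends to $\mathcal H^q|_{\Pi_x}$. Lemma 9 then gives the limit $K_\Pi=\Gamma^{\mathcal H^q|_\Pi}(0,\cdot)$. Restriction to $\Pi$ and Fourier transformation give (2).

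Conversely, suppose there is a Silverman kernel at $x$. Then (3) holds with $\beta=1-\alpha$, and we may assume the conclusion of Lemma 10. If $\gamma>1/(2\nu+s)$, then (4) and the Hölder bound make $K$ constant, which is excluded. If $\gamma<1/(2\nu+s)$, then $\Gamma^\mu(0,\cdot)\equiv1$ for $\mu\in\mathcal T_x$. This is impossible, because that function lies in $L^2(\mu)$ and $\mu$ has infinite mass.

Thus $\gamma=1/(2\nu+s)$, and $u=\Gamma^\mu(0,\cdot)$ is the same for every $\mu\in\mathcal T_x$. The identity $\int u\phi\,d\mu=\phi(0)-[u,\phi]$ shows that all these measures agree on a ball about $0$ where $u>0$. By dilation invariance, $\mathcal T_x$ has a single member $\mu$.

As in Mattila (2005), uniqueness forces flatness. Invariance makes $\operatorname{supp}\mu$ a closed subgroup preserved by dilations, hence a subspace, and makes $\mu$ a Haar measure on it. So $s$ is an integer, and $r^{-s}F(B(x,r))$ has a positive finite limit. Now apply (P1) to the restriction of $F$ to each set $\{x\in E:s(x)=q\}$. □

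### A.3. Smoothness of the variance

For $\mu\in\mathcal M_s$ and $y\in\mathbb R^d$, define
$$V_t(y)=\Gamma^{t\mu}(y,y),\qquad\Psi_t(y)=t\int\Gamma^{t\mu}(x,y)^2\,d\mu(x)\le V_t(y).$$
Using $\Gamma^{t\mu}(y,\cdot)$ as a trial function in (5) gives $V_{t'}\ge V_t-(t'/t-1)\Psi_t$ for all $t'>0$. On the support, $V_t=t^{-\beta}$ is differentiable in $t$. Therefore
$$\Psi_t=\beta t^{-\beta}\quad\text{on }\operatorname{supp}\mu.\tag{9}$$

Let $\kappa(y)=|y|^{2\nu}\chi(y)$, where $\chi$ is smooth and radial, equals one on $B(0,1)$, and vanishes outside $B(0,2)$. Write $\kappa_y=\kappa(\cdot-y)$, and let $C^p$ denote the Hölder class of order $p$.

**Lemma 11.** *(i) $V_t$ and $\Psi_t$ are locally of class $C^p$ for every $p<2\nu+s$. For $t=1$, their norms on the unit ball are bounded uniformly over $\mathcal M_s$.*

*(ii) Let $s=1$, $\nu\ge1/2$ and $2\nu+1<p<\min(3,3\nu+1)$. There is a polynomial $P$ of degree at most two such that*
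$$|V_1(y)-2(\kappa*\mu)(y)-P(y)|\le C|y|^p\qquad(|y|\le1/4).$$
*The constant and the coefficients of $P$ are bounded uniformly over $\mathcal M_1$.*

**Proof.** We take $t=1$; the proof of (i) for other $t$ is the same. The transform $\hat\kappa$ differs from $-(2\pi)^df_0$ by a function that decreases rapidly at infinity. Hence $\kappa\in H^m$, and
$$[g,\kappa_y]=\int g(z)\zeta(z-y)\,dz-g(y)$$
for a smooth function $\zeta$. By (7), $\zeta$ and all its derivatives are $O(|z|^{-2m-d})$ at infinity.

Write $u_z=\Gamma^\mu(z,\cdot)$, and let $\|\cdot\|$ be the corresponding Hilbert norm. Combining the last identity with the reproducing property gives
$$g_y:=u_y+\kappa_y=\int u_z\,M_y(dz),\qquad M_y(dz)=\zeta(z-y)\,dz+\kappa_y(z)\,\mu(dz).$$
Since $\kappa(0)=0$, we have $V_1(y)=g_y(y)=\int(g_y-\kappa_y)\,dM_y$. Therefore
$$V_1(y)=\|g_y\|^2-\int\kappa\zeta-(\kappa^2*\mu)(y),\qquad\Psi_1(y)=\int(g_y-\kappa_y)^2d\mu.\tag{10}$$

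Split $\kappa$ smoothly into pieces supported where $|z|\asymp r$, for dyadic $r\le1$. By Lemma 8, any translate of an $i$th derivative of such a piece has $L^1(\mu)$ norm $O(r^{2\nu+s-i})$. Summing over $r$ shows that $y\mapsto\kappa_y$ is of class $C^p$ into $L^1(\mu)$ for $p<2\nu+s$. Likewise $\kappa^2*\mu\in C^p$ for $p<4\nu+s$. Since $\|u_z\|\le C(1+|z|)^\nu$ by (6), the map $y\mapsto g_y$ is also of class $C^p$ for $p<2\nu+s$. Now (10) gives (i).

For (ii), write
$$\|g_y\|^2=-\|g_0\|^2+2\int g_0\,dM_y+\|g_y-g_0\|^2 .$$
Since $y\mapsto g_y$ is of class $C^{p-1}$, the last term is a quadratic form up to $O(|y|^p)$. The functions $\int g_0(z)\zeta(z-y)\,dz$ and $\kappa^2*\mu$ also have quadratic expansions with this error.

Because $g_0(z)=1+O(|z|^\nu)$, it remains to expand $\int(g_0-1)\kappa_y\,d\mu$. Replace $\kappa(z-y)$ by its quadratic Taylor polynomial in $y$. The resulting coefficients are finite, since $3\nu-2>-1$. The error is at most
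$$C\int_{|z|\le2|y|}|z|^\nu\big(|y|^{2\nu}+|y|^2|z|^{2\nu-2}\big)\,d\mu+C|y|^3\int_{2|y|<|z|\le3}|z|^{3\nu-3}\,d\mu=O(|y|^p).\qquad\square$$

### A.4. The stress identity

For matrices, write $A:B=\sum_{i,j}A_{ij}B_{ij}$.

**Lemma 12.** *Let $2\nu+s>1$ and $\mu\in\mathcal M_s$. Suppose that $\nabla V_t=\nabla\Psi_t=0$ on $\operatorname{supp}\mu$ for every $t$, and that $\mu$ is invariant under translations by a subspace $W$. Then there is a bounded measurable field $A$ of symmetric matrices such that, $\mu$-almost everywhere,*
$$\operatorname{tr}A=s,\qquad e'Ae=1\ \text{ for all unit vectors }e\in W,\tag{11}$$
*and $\int A:\nabla\varphi\,d\mu=0$ for every $\varphi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$.*

**Proof.** Let $t\ge1$. For $x\in\operatorname{supp}\mu$ write $u_x=\Gamma^{t\mu}(x,\cdot)$.

*Step 1: the stress.* For $g\in\dot H$, put
$$\Sigma(g)=(2\pi)^{-2d}\int\Big(2m\frac{\omega\omega'}{|\omega|^2}-I\Big)\frac{|\hat g|^2}{f_0}\,d\omega .$$
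For any matrix $B$, the derivative of $[g\circ(I+\epsilon B)]^2$ at $\epsilon=0$ is $B:\Sigma(g)$. Also $\operatorname{tr}\Sigma(g)=2\nu[g]^2$. Define
$$A_t(x)=\frac{\Sigma(u_x)}{\beta t^{-\beta}} .$$
By (9), $[u_x]^2=(1-\beta)t^{-\beta}$. So $A_t$ is uniformly bounded, and its trace is $2\nu(1-\beta)/\beta=s$.

Let $e\in W$ be a unit vector, and compose $u_x$ with the stretch $I+\epsilon ee'$ centered at $x$. This preserves the value at $x$ and divides $\int u_x^2d\mu$ by $1+\epsilon$. Stationarity in (5) gives $e'\Sigma(u_x)e=\Psi_t(x)=\beta t^{-\beta}$.

Thus $A_t$ satisfies (11). Let $A$ be a weak-* limit of $A_t$ in $L^\infty(\mu)$ along a sequence $t\to\infty$. It satisfies (11) as well.

*Step 2: deformations.* Let $\varphi$ be supported in $B(0,R)$, and let $\Phi_\epsilon$ be its flow. Take $\psi\in C_c^\infty$ equal to one on $B(0,2R)$ and supported inside $B(0,3R)$. Put
$$T(g)=\int g(y)^2(1+|y|)^{-2m-d}\,dy.$$
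We claim that $[g\circ\Phi_\epsilon]^2$ has a derivative $\mathcal P_\varphi(g)$ at $\epsilon=0$, and that for $|\epsilon|\le1$,
$$\big|[g\circ\Phi_\epsilon]^2-[g]^2\big|\le C|\epsilon|\,\{\|\psi g\|_{H^m}^2+T(g)\}.\tag{12}$$

For $g\in C_c^\infty$, the derivative is $2[g,\varphi\cdot\nabla g]$. In frequency, this quadratic form has kernel proportional to
$$\hat\varphi(\omega-\eta)\cdot(|\omega|^{2m}\eta-|\eta|^{2m}\omega).$$
The second factor is bounded by $C|\omega-\eta|(|\omega|+|\eta|)^{2m}$. By Schur's test, the form is bounded on $H^m$. Composition with $\Phi_\epsilon$ is a strongly continuous group on $H^m$. Hence differentiability, and the bound $C|\epsilon|\|g\|^2_{H^m}$, extend to $g\in H^m$.

For $g\in\dot H$, apply this to $\psi g$. The only remaining term is $2[g\circ\Phi_\epsilon-g,(1-\psi)g]$. By (7) and a change of variables, it is smooth in $\epsilon$ and is bounded by $C|\epsilon|T(g)$. This proves the claim. Since constants do not affect $\mathcal P_\varphi$, we also have $|\mathcal P_\varphi(g)|\le C[g]^2$.

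*Step 3: distant sites.* We show that
$$\int_{|x|>4R}\{\|\psi u_x\|_{H^m}^2+T(u_x)\}\,d\mu(x)\le C/t.\tag{13}$$
Fix $|x|>4R$, and write $u=u_x$ and $\mathcal E(r)=\|u\|^2_{H^m(B(0,r))}$. Let $3R\le r<r+\delta\le4R$. Choose cutoffs $\psi_1$ and $\psi_2$, supported inside $B(0,r+\delta)$, with $i$th derivatives $O(\delta^{-i})$. Take $\psi_1=1$ on $B(0,r)$, and $\psi_2=1$ within distance $\delta/3$ of $\operatorname{supp}\psi_1$. Put $w=\psi_2u$. Below, $N$ denotes exponents that depend only on $m$ and $d$.

Since $\psi_1(x)=0$, the reproducing property gives $[u,\psi_1^2u]=-t\int\psi_1^2u^2d\mu\le0$. By (7), it follows that $[w,\psi_1^2w]\le C\delta^{-N}T(u)$. Next,
$$\big||\omega|^{2m}-|\eta|^{2m}\big|\le C|\omega-\eta|(|\omega|+|\eta|)^{2m-1},$$
so Schur's test gives
$$\big|[\psi_1w]^2-[w,\psi_1^2w]\big|\le C\delta^{-N}\|w\|_{H^{m-1/2}}^2 .$$
Interpolating the last norm between $H^m$ and $L^2$, and using Young's inequality, we obtain
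$$\mathcal E(r)\le\tfrac12\mathcal E(r+\delta)+C\delta^{-N}T(u).$$
Iterate with increments $\delta$ that decrease geometrically, at a ratio close enough to one. As $\mathcal E(4R)$ is finite, this yields $\mathcal E(3R)\le CT(u)$, with $C$ independent of $t$ and $x$.

Finally, $\Psi_t(y)\le V_t(y)\le C(1+|y|)^{2\nu}$ by (6). Therefore
$$\int T(u_x)\,d\mu(x)=\frac1t\int\Psi_t(y)(1+|y|)^{-2m-d}\,dy\le\frac Ct ,$$
which proves (13).

*Step 4: the force vanishes.* Use $u_x\circ\Phi_\epsilon$ as a trial function in (5) at the point $\Phi_{-\epsilon}(x)$. This gives
$$[u_x\circ\Phi_\epsilon]^2-[u_x]^2\ \ge\ V_t(x)-V_t(\Phi_{-\epsilon}x)-t\int\{u_x(\Phi_\epsilon y)^2-u_x(y)^2\}\,d\mu(y).$$
Integrate with respect to $\mu(dx)$. By Fubini's theorem, the right side becomes
$$\int(V_t-V_t\circ\Phi_{-\epsilon})\,d\mu-\int(\Psi_t\circ\Phi_\epsilon-\Psi_t)\,d\mu .$$
Both integrands vanish outside $B(0,R)$. By Lemma 11 and the hypothesis on the gradients, this expression is $o(\epsilon)$.

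By (12) and (13), the integrated left side can be differentiated under the integral sign. Since $\epsilon$ can have either sign,
$$\int\mathcal P_\varphi(u_x)\,d\mu(x)=0.\tag{14}$$

*Step 5: the limit.* Let $t=h^{-2\nu-s}$ and $\varphi_{x,h}=h^{-1}\varphi(x+h\,\cdot)$, and put $\tilde u=\Gamma^{\mu_{x,h}}(0,\cdot)$. Scaling gives
$$t^\beta\mathcal P_\varphi(u_x)=\mathcal P_{\varphi_{x,h}}(\tilde u),\qquad\Sigma(\tilde u)=\beta A_t(x).$$
It also shows that all the forms $\mathcal P_{\varphi_{x,h}}$ have the same norm with respect to $[\cdot]$.

For fixed $g\in C_c^\infty$, the constant part of $\varphi_{x,h}$ contributes nothing to $2[g,\varphi_{x,h}\cdot\nabla g]$. Hence
$$\mathcal P_{\varphi_{x,h}}(g)=\nabla\varphi(x):\Sigma(g)+O(h),$$
uniformly in $x$. The functions $\tilde u$ lie in a compact set, and each is a limit of functions in $C_c^\infty$. Therefore
$$t^\beta\mathcal P_\varphi(u_x)=\beta\,\nabla\varphi(x):A_t(x)+o(1)\qquad(t\to\infty),$$
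uniformly in $x$.

Multiply (14) by $t^\beta$, and use this expansion on $B(0,4R)$. By (12) and (13), the rest of the integral is $O(t^{\beta-1})$, which tends to zero. Thus $\int A:\nabla\varphi\,d\mu=0$. □

**Proof of Proposition 6.** Call the given set $\mathcal T$. Take a subspace of least dimension that carries a member of $\mathcal T$, and keep only the members that it carries. By the restriction property, we may regard this subspace as $\mathbb R^d$. The set $\mathcal T$ is still closed and invariant, and now none of its members is carried by a hyperplane.

For $\mu\in\mathcal T$, the functions $V_t$ and $\Psi_t$ are $C^1$ by Lemma 11, and they are constant on the support by (9). If either had a nonzero gradient at a point of the support, a blow-up there would be carried by a hyperplane. So both gradients vanish on the support.

Choose $\mu\in\mathcal T$ that is invariant under translations by a subspace $W$ of the largest possible dimension $q\ge0$. Let $A$ be given by Lemma 12. Take a Lebesgue point $x$ of $A$ at which (11) holds, and let $\mu'\in\mathcal T$ be a blow-up at $x$. Rescaling the test fields gives
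$$\int A(x):\nabla\varphi\,d\mu'=0\quad\text{for all }\varphi .$$
Thus $\mu'$ is invariant under translations by the range of $A(x)$. It is also invariant under $W$.

By maximality, the range of $A(x)$ lies in $W$. Then (11) gives $s=\operatorname{tr}A(x)=q$.

Now $\mu$ is the product of Lebesgue measure on $W$ and a measure on $W^\perp$. By Lemma 8, the second factor has an atom at the origin. Hence the blow-up of $\mu$ at the origin is flat. □

**Proof of Theorem 3.** The case $s(x)=0$ corresponds to $q=0$. At almost every other point under consideration, $\mathcal M_{s(x)}$ is nonempty by Lemma 10, and $2\nu+s(x)>1$. Apply Proposition 6. □

**Proof of Corollary 4.** The inequality is trivial if the lower limit is zero or infinite. Suppose it fails for a given $\delta$ on a set of positive measure. Then there are constants $c,\lambda_0>0$ and a set of positive measure on which
$$c\le\lambda^{-\beta}v_\lambda\le(1+2\delta)c\qquad(\lambda<\lambda_0).$$
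Magnify at a density point of this set, with $a=c^{1/\beta}$. As in (8), we obtain a measure $\mu$ with $0\in\operatorname{supp}\mu$ and
$$1\le t^\beta\,\Gamma^{t\mu}(z,z)\le1+2\delta\qquad(z\in\operatorname{supp}\mu,\ t>0).$$
If this happened for a sequence $\delta\to0$, Lemmas 8 and 9 would give a limit in $\mathcal M_s$. That contradicts Proposition 6. □

### A.5. Rigidity in the plane

In the next two proofs $d=2$, $s=1$ and $\theta=\theta_1$.

**Lemma 13.** *Let $\mu\in\mathcal M_1$.*

*(i) If $\mu$ is carried by a line, then it is flat.*

*(ii) Let $J$ be a connected smooth open arc, with a neighborhood that meets $\operatorname{supp}\mu$ only in $J$. Then $\mu|_J$ is either zero or $\theta\mathcal H^1|_J$.*

**Proof.** (i) By Lemma 8, $\mu$ has a bounded density on the line. Blowing up at Lebesgue points shows that this density equals $\theta$ almost everywhere on the support.

Suppose the support omits an interval. Let $u$ be the kernel at $0$ for the measure $t\theta\mathcal H^1$ on the full line. For small $t$, it does not vanish identically on that interval. Using $u$ in (5) then gives $\Gamma^{t\mu}(0,0)>t^{-\beta}$, a contradiction.

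(ii) Every blow-up at a point of $J\cap\operatorname{supp}\mu$ is carried by a line, so it is flat by (i). Hence no such point is an endpoint of a gap in $J$, and the density there is $\theta$. □

**Proof of Proposition 7.**

*Step 1: the support lies in a conic.* Write $V^{(R)}$ for the function $V_1$ associated with $\mu_{0,R}$. For $x\in\operatorname{supp}\mu$ we have $V^{(R)}(x/R)=1$.

Suppose first that $\nu>1/2$. By Lemmas 9 and 11(i), the Hessian $\nabla^2V_1(0)$ is a continuous function on $\mathcal M_1$. We check that it is nonzero at a flat measure, which we may place on the first axis. Put
$$S_h(\omega,r)=\int e^{ir\eta}f_h(\omega,\eta)\,d\eta .$$
For $h>0$, the Wiener filter formula shows that the variance at $(0,r)$ exceeds the variance at the origin by
$$\int\frac{S_h(\omega,0)^2-|S_h(\omega,r)|^2}{S_h(\omega,0)+(2\pi\theta)^{-1}}\,d\omega .$$
The integrand is nonnegative. Keep only $1\le\omega\le2$, and let $h\to0$ using Lemma 9. This gives $V_1(0,r)\ge1+r^2/C$ for small $|r|$, so the Hessian is nonzero.

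For small $\epsilon_0$, the Hessians $\nabla^2V^{(R)}(0)$ with $R\ge1$ are therefore bounded away from zero. By Taylor's theorem and Lemma 11(i), each $x\in\operatorname{supp}\mu$ satisfies
$$0=R^2\{V^{(R)}(x/R)-1\}=P_R(x)+o(1)\qquad(R\to\infty).$$
Here $P_R$ is a quadratic polynomial whose norm is bounded below. A limit point of $P_R/\|P_R\|$ is a nonzero polynomial of degree at most two that vanishes on the support.

Now suppose that $\nu=1/2$. By Lemma 11(ii), for $x\in\operatorname{supp}\mu$ the quantity
$$R^2(\kappa*\mu_{0,R})(x/R)=\int|x-z|\,\chi\Big(\frac{x-z}R\Big)\,d\mu(z)$$
equals an affine function of $x$, depending on $R$, plus a term that stays bounded as $R\to\infty$.

Expand the integrand in $x$. The region $|z|\le2|x|+1$ contributes a bounded amount. The region $|z|\asymp R$ contributes an affine function plus a bounded amount. In between, the cubic remainder is $O(|x|^3|z|^{-2})$, which is integrable at infinity. We obtain affine functions $\ell_R$ such that $Q_R(x)+\ell_R(x)$ is bounded in $R$ for each $x\in\operatorname{supp}\mu$, where
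$$Q_R(x)=\int_{1<|z|<R}\Big(|x|^2-\frac{(x\cdot z)^2}{|z|^2}\Big)\frac{d\mu(z)}{|z|}.$$
The form $Q_R$ is nonnegative, and its trace tends to infinity by Lemma 8. Normalizing again gives a nonzero polynomial that vanishes on the support. In this case its quadratic part is nonnegative.

If the polynomial has degree one, Lemma 13(i) completes the proof. So we assume that its quadratic part $Q$ is nonzero.

*Step 2: blow-downs are flat.* Any blow-down $\mu'$ is carried by $\{Q=0\}$. When $\nu=1/2$, this set lies in a line, so $\mu'$ is flat.

Let $\nu>1/2$. By Lemma 13(ii), $\mu'$ is $\theta\mathcal H^1$ on at most four rays from the origin. Also $D(\mu')\le\epsilon_0$. For small $\epsilon_0$ there are thus exactly two rays, and they deviate from a straight line by a small angle $\vartheta$.

Evaluate $\theta^{-1}\kappa*\mu'$ at a small distance $r$ along the first ray. Up to a function that is smooth at $r=0$, that ray contributes $r^{2\nu+1}/(2\nu+1)$. The second ray contributes
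$$\int_{r\cos\vartheta}^{1/2}(\xi^2+r^2\sin^2\vartheta)^\nu\,d\xi ,$$
again up to a smooth function. By the binomial series, the total coefficient of $r^{2\nu+1}$ is
$$\frac1{2\nu+1}-\sum_{j\ge0}\binom\nu j\frac{\sin^{2j}\vartheta\,\cos^{2\nu+1-2j}\vartheta}{2\nu+1-2j}=-\frac{\vartheta^2}{2(2\nu-1)}+O(\vartheta^4).$$
The variance is constant on the ray, and $2<2\nu+1<3$. So Lemma 11(ii) forces this coefficient to vanish. For small $\epsilon_0$ it follows that $\vartheta=0$, and $\mu'$ is flat.

*Step 3: conclusion.* The conic is unbounded, by Lemma 8. Remove its crossing point if it has one. By Lemma 13(ii), $\mu$ is $\theta\mathcal H^1$ on a union of components of what remains.

Each unbounded end of these components contributes a ray of density $\theta$ to the blow-down. So there are exactly two ends, and they point in opposite directions. This excludes a parabola, one or both branches of a hyperbola, and a pair of parallel lines. Among unions of rays it leaves only a straight line. Hence $\mu$ is flat. □

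**Proof of Theorem 5.** Theorem 2 shows that (b) and (c) are equivalent. Setting $y=0$ shows that (b) implies (a).

Assume (a). By Theorem 3, $s(x)\in\{1,\dots,d\}$ almost everywhere on $E$. Where $s(x)=d$, Lemma 8 gives $\limsup_{r\to0}r^{-d}F(B(x,r))<\infty$, so that part of $F$ is absolutely continuous.

It remains to treat $d=2$ and $s(x)=1$. Put $\delta(r)=D(F_{x,r})$, which is continuous in $r$. By Lemma 10 and Proposition 6, $\liminf_{r\to0}\delta(r)=0$ at almost every such $x$.

Suppose that $\limsup_{r\to0}\delta(r)>\epsilon$ for some $0<\epsilon<\epsilon_0$. Choose $r_j'\to0$ with $\delta(r_j')\to0$. Let $r_j$ be the largest radius below $r_j'$ with $\delta(r_j)=\epsilon$, so that $\delta\le\epsilon$ on $[r_j,r_j']$. Along a subsequence, $F_{x,r_j}\to\mu\in\mathcal M_1$ with $D(\mu)=\epsilon$.

We must have $r_j'/r_j\to\infty$, since otherwise a dilate of $\mu$ would be flat. Hence $D(\mu_{0,R})\le\epsilon$ for all $R\ge1$. By Proposition 7, $\mu$ is flat, which is a contradiction.

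Every member of $\mathcal T_x$ is therefore flat, and $r^{-1}F(B(x,r))\to2\theta/a$. By the differentiation theorem and (P1), the restriction of $F$ to $\{x\in E:s(x)=1\}$ is $1$-rectifiable. □

## References

Ambrosio, L., Soner, H.M., 1997. A measure theoretic approach to higher codimension mean curvature flows. Ann. Sc. Norm. Super. Pisa Cl. Sci. 25, 27–49.

Besicovitch, A.S., 1938. On the fundamental geometrical properties of linearly measurable plane sets of points (II). Math. Ann. 115, 296–329.

De Lellis, C., 2008. Rectifiable Sets, Densities and Tangent Measures. European Mathematical Society, Zürich.

Furrer, E.M., Nychka, D.W., 2007. A framework to understand the asymptotic properties of kriging and splines. J. Korean Stat. Soc. 36, 57–76.

Kajino, N., 2013. On-diagonal oscillation of the heat kernels on post-critically finite self-similar fractals. Probab. Theory Related Fields 156, 51–74.

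Kleiber, W., Nychka, D.W., 2015. Equivalent kriging. Spat. Stat. 12, 31–49.

Le Gratiet, L., Garnier, J., 2012. Regularity dependence of the rate of convergence of the learning curve for Gaussian process regression. arXiv:1210.2879.

Lovejoy, S., Schertzer, D., Ladoy, P., 1986. Fractal characterization of inhomogeneous geophysical measuring networks. Nature 319, 43–44.

Marstrand, J.M., 1964. The $(\varphi,s)$ regular subsets of $n$-space. Trans. Amer. Math. Soc. 113, 369–392.

Mattila, P., 1995. Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press.

Mattila, P., 2005. Measures with unique tangent measures in metric groups. Math. Scand. 97, 298–308.

Nychka, D., 1995. Splines as local smoothers. Ann. Statist. 23, 1175–1197.

Pohozaev, S.I., 1965. Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$. Soviet Math. Dokl. 6, 1408–1411.

Preiss, D., 1987. Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities. Ann. of Math. 125, 537–643.

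Schwarz, K., Krivobokova, T., 2016. A unified framework for spline estimators. Biometrika 103, 121–131.

Silverman, B.W., 1984. Spline smoothing: the equivalent variable kernel method. Ann. Statist. 12, 898–916.

Solomyak, M., Verbitsky, E., 1995. On a spectral problem related to self-similar measures. Bull. Lond. Math. Soc. 27, 242–248.

Stein, M.L., 1991. A kernel approximation to the kriging predictor of a spatial process. Ann. Inst. Statist. Math. 43, 61–75.

Zhang, B., Stein, M., 1993. Kernel approximations for universal kriging predictors. J. Multivariate Anal. 44, 286–313.
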